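# One Link or Two? The Complexity of Nash Equilibria on $k$-Stable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Badev (2021), players choose a binary behavior and their friends, and may deviate by revising the behavior together with at most $k-1$ links. This paper asks for which $k$ an equilibrium can be reached in reasonable time. The worst-case threshold lies between $k=2$ and $k=3$. For $k=2$, every improving path has polynomial length, for all individual payoffs and all values of the five externality parameters.

Now fix any positive rational values for the two local peer effects and the convex friendship cost, and set the aggregate externality to zero. With individual payoffs as the input: (a.) finding an equilibrium is PLS-complete for every fixed $k\ge3$, and (b.) for some $n$-player games and initial states, every improving path to such an equilibrium has at least $2^{n^c}$ steps, for a constant $c>0$. Both statements hold even without clustering payoffs, where the choice of behaviors alone and the choice of friends alone are each solvable in polynomial time.

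## 1 Introduction

A student who quits smoking may also drop a friend who smokes and befriend someone who does not. Badev (2021) builds an equilibrium concept around joint decisions of this kind. In a *Nash equilibrium in a $k$-stable (NE$k$S) network*, no player gains from revising her behavior and at most $k-1$ links, given that links need consent. The associated *$k$-player consensual dynamic* ($k$CD) converges to such an equilibrium because the game has a potential.

The parameter $k$ is motivated by the complexity of an individual's decision, and for any fixed $k$ that decision is easy. It does not follow that the population can settle. This paper studies the complexity of the collective problem: how long does the adjustment take, and could any algorithm find an equilibrium faster?

There is reason to expect a short adjustment. With positive peer effects, behaviors on a fixed network form a coordination game. With convex costs and no clustering, friendships under fixed behaviors form a matching problem. The strength of each interaction is a single number shared by all players. The combination is nevertheless as hard as any local search problem, as soon as a player can revise two links.

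### 1.1 Conclusions from the analysis

Theorem 1 shows that, for $k=2$, every improving path has $O(n^{13})$ steps. The bound holds for all real parameter values, with no assumption on their signs or precision. A polynomial bound also holds whenever each step changes at most two *statuses*, where a status is one behavior or one link.

Theorems 2 and 3 assume no aggregate externality, and fix the two local peer effects and the friendship cost at any positive rational values. For every fixed $k\ge3$, finding a NE$k$S network is then PLS-complete. Moreover, the $k$CD can need $2^{n^c}$ periods however the meetings are scheduled. This last bound needs no complexity assumption.

Together, the theorems trace the difficulty to the decision in the opening example: changing behavior and replacing a friend in one move. The negative results concern the worst case and use finely tuned individual payoffs. Section 3.3 explains why some tuning is necessary.

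### 1.2 Related literature

Badev (2021) proves that the $k$CD converges, without a bound on the time. With logit shocks and zero payoffs, his Theorem 2 shows that a larger $k$ speeds convergence to the stationary distribution. Badev (2026) obtains a weak ranking of spectral gaps for general potentials. These results do not conflict with the ones here, since the stationary distribution is the same for all $k$, while the equilibrium set shrinks with $k$.

The class PLS is due to Johnson, Papadimitriou and Yannakakis (1988). Standard complete problems include local maximum cut (Schäffer and Yannakakis, 1991) and pure equilibria of congestion games (Fabrikant, Papadimitriou and Talwar, 2004). There, a reduction can choose the strength of each interaction separately.

The closest threshold result is for weighted independent sets. Komusiewicz and Morawietz (2022) prove PLS-completeness for swaps of three vertices. Ganian, Hoang, Komusiewicz and Morawietz (2026) show that all improving paths can then be exponentially long. They also observe a quadratic bound for swaps of two elements, when the objective is linear with weights of one sign.

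Theorem 1 allows weights of both signs together with five nonlinear terms having arbitrary real coefficients. Theorems 2 and 3 have no arbitrary conflict graph to work with. Behaviors are complements, links compete only through a common endpoint, and the three revised statuses belong to one player.

Several ideas in the proofs are borrowed.

- Replacing weights by small equivalent ones follows Frank and Tardos (1987). Half-integrality for systems with two variables per inequality is classical (see Hochbaum, Megiddo, Naor and Tamir, 1993).
- Circuits with geometrically decreasing weights, and flags that suspend their constraints, go back to Krentel (1990). See also Scheder and Tantow (2025).
- Binary search with certified positive answers is in the spirit of Buss and Krajíček (1994).
- Theorem 3 uses the Chinese rings puzzle to build a formula whose solutions are connected only by long paths. Gopalan, Kolaitis, Maneva and Papadimitriou (2009) construct formulas with this property.

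## 2 The game of behaviors and friendships

### 2.1 Players and payoffs

Each player $i\in\{1,\dots,n\}$ has a behavior $a_i\in\{0,1\}$, where $1$ means smoking, and links $g_{ij}=g_{ji}\in\{0,1\}$, with $g_{ii}=0$. Her degree is $d_i=\sum_jg_{ij}$. At the state $S=(a,g)$ her payoff is

$$
\begin{aligned}
u_i(S)={}&a_iv_i+\phi\,a_i\sum_{j\ne i}a_j+\sum_jg_{ij}\big[w_{ij}+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\big]\\
&+q\sum_{j<l}\chi_{ijl}\,g_{ij}g_{jl}g_{li}-\psi\Big[\tbinom{d_i+1}{2}+\sum_jg_{ij}d_j\Big].
\end{aligned}
$$

The *individual payoffs* $v_i$ and $w_{ij}=w_{ji}$ are arbitrary. The five *externality parameters* are $\theta=(\phi,\phi_S,\phi_N,q,\psi)$. They measure the aggregate externality, the two local peer effects, clustering and the convex cost. As in Badev's empirical specification, clustering has one coefficient, which applies to the triples selected by a symmetric indicator $\chi_{ijl}\in\{0,1\}$.

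The game has the exact potential

$$
\begin{aligned}
\mathcal P(S)={}&\sum_iv_ia_i+\phi\sum_{i<j}a_ia_j+\sum_{i<j}g_{ij}\big[w_{ij}+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\big]\\
&+q\sum_{i<j<l}\chi_{ijl}\,g_{ij}g_{jl}g_{li}-\psi\sum_i\tbinom{d_i+1}{2}.
\end{aligned}
$$

Indeed, $\binom{d_j+1}{2}-g_{ij}d_j=\binom{d_j-g_{ij}+1}{2}$, so $\mathcal P-u_i$ does not depend on $i$'s statuses.

### 2.2 Equilibrium and the consensual dynamic

Fix $2\le k\le n$. A *meeting* consists of a player $i$ and a set $J$ of $k-1$ others. Player $i$ maximizes $u_i$ over $a_i$ and $(g_{ij})_{j\in J}$, subject to consent: $g_{ij}=1$ requires that $j$ not gain from deleting the link. A state is a NE$k$S network if it solves this problem at every meeting. Such networks are pairwise stable in the sense of Jackson and Wolinsky (1996).

In the $k$CD, one meeting occurs each period. The chosen player solves her problem, and keeps her current choice when it is optimal.

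A *$k$-move* is a change by one player of at most $k-1$ of her links and possibly her behavior. A sequence of states is an *improving path* if $\mathcal P$ strictly increases along it.

Deleting a link changes the payoffs of its two endpoints equally, so an unconstrained optimum always satisfies consent. This gives Badev's characterization: **a state is a NE$k$S network if and only if no $k$-move increases $\mathcal P$.** In particular, a NE$k$S network with $k\ge3$ is a NE3S network, and the successive distinct states of a $k$CD form an improving path.

### 2.3 An example

Let $\phi=0$ and $\phi_S,\phi_N,\psi>0$. Player 2 is a committed smoker, player 3 is a committed non-smoker, and the two are unwilling to be friends. For small $\varepsilon>0$, set

$$
v_1=\varepsilon b,\qquad w_{12}=2\psi-\phi_S+\varepsilon c_2,\qquad w_{13}=2\psi-\phi_N+\varepsilon c_3 .
$$

Having two friends, or a friend with the opposite behavior, costs player 1 an amount bounded away from zero. Four choices remain.

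| Behavior | Friend | Payoff divided by $\varepsilon$ |
|---|---|---|
| 0 | none | $0$ |
| 1 | none | $b$ |
| 1 | player 2 | $b+c_2$ |
| 0 | player 3 | $c_3$ |

With $(b,c_2,c_3)=(1,2,4)$, the third row is a NE2S network but not a NE3S network. The move to the fourth row compares one freely chosen number with the sum of two others. Chains of such comparisons can force payoffs to span exponentially many magnitudes. A 2-move involves at most two of these numbers.

## 3 The cost of reaching equilibrium

### 3.1 One link at a time

**Theorem 1.** [Polynomial convergence] *For all real $v,w,\theta$ and every indicator $\chi$, the following hold with absolute implied constants.*

1. *An improving path in which each step changes at most two statuses has $O(n^{19})$ steps.*
2. *An improving path of 2-moves has $O(n^{13})$ steps.*
3. *With independent uniform meetings, the 2CD reaches a NE2S network from any state in $O(n^{15})$ expected periods.*

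The actual payoff gains can be arbitrarily small. The proof finds other parameters, of polynomial size, under which the same path makes unit progress. It is in Appendix A.1.

### 3.2 Two links or more

PLS consists of the problems of finding a local optimum when an initial solution, the value of a solution, and a better neighbor (if one exists) can be computed in polynomial time. A polynomial algorithm for a PLS-hard problem would solve all of them. Below, $\theta$ is fixed and the input consists of $\chi$ and rational $v,w$ written in binary.

**Assumption 1.** *The vector $\theta$ is rational, with $\phi=0$ and $\phi_S,\phi_N,\psi>0$.*

The clustering coefficient is unrestricted and may be zero.

**Theorem 2.** [Hardness] *Fix $\theta$ satisfying Assumption 1. For every fixed $k\ge3$, finding a NE$k$S network is PLS-complete. It is PLS-hard for any choice of $k=k(n)$ with $3\le k\le n$.*

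**Theorem 3.** [Slow convergence] *Fix $\theta$ satisfying Assumption 1. There is $c>0$ such that, for infinitely many $n$, some $n$-player game has an initial state from which every improving path of unilateral moves ending at a NE3S network has at least $2^{n^c}$ steps. Hence, for every $k\ge3$ and every meeting process, the $k$CD from this state needs at least $2^{n^c}$ periods to reach a NE$k$S network.*

The proofs have three stages. Appendix A.2 extends the example to a population in which flexible players compete for the friendship of committed ones. Appendix A.3 makes this competition evaluate circuits and protect logical constraints. Appendices A.4 and A.5 choose the circuits and constraints.

### 3.3 Discussion

#### 3.3.1 Each half of the problem is easy

The next observation follows from standard algorithms.

**Proposition 1.** *Let all parameters be rational, with $q=0$ and $\phi,\phi_S,\phi_N,\psi\ge0$. Then $\mathcal P$ can be maximized in polynomial time:*

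1. *over behaviors, for a fixed network;*
2. *over networks, for fixed behaviors;*
3. *over both, if $\psi=0$ or $\phi_S=\phi_N=0$.*

A joint maximizer is a NE$k$S network for every $k$. So, when $q=0$, the hardness in Theorem 2 needs both kinds of choice, and it needs both peer effects and convex costs.

#### 3.3.2 The role of heterogeneity

If individual payoffs take a bounded number of values, then $\mathcal P$ takes polynomially many values and every improving path is short. For fixed $k$, random individual payoffs have the same effect. The argument is standard in smoothed analysis (see Giannakopoulos, Grosz and Melissourgos, 2022).

**Proposition 2.** *Fix $k$. Let $\theta$ and $\chi$ be deterministic, and let the $v_i$ and $w_{ij}$, $i<j$, be independent with densities at most $\rho$. If all parameters lie in $[-B,B]$, the longest improving path of $k$-moves has expected length $O(\rho Bn^{k+10})$.*

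Both propositions are proved in Appendix A.6.

## 4 Concluding remarks

Bounding $k$ makes each player's problem easy, but only $k=2$ guarantees that the population settles in polynomial time for all payoffs. Under Assumption 1, allowing one more link makes the search for equilibrium PLS-complete, however weak the peer effects and the convexity of costs.

The reduction uses both local peer effects and no aggregate externality. It does not settle the complexity when exactly one of $\phi_S,\phi_N$ vanishes, or when $\phi$ is fixed and nonzero. The exponents in Theorem 1 are not claimed to be sharp.

## A Proofs

### A.1 Polynomial convergence

**Lemma 1.** *Let $N,L\ge1$, and let $Q$ be an integer matrix with $N+5$ columns. Suppose that, in each row, the absolute values of the first $N$ entries sum to at most 2, and the last five entries have absolute value at most $L$. If $Q\xi>0$ has a solution, then $Q\xi\ge\mathbf 1$ has a solution $\xi=(y,\vartheta)\in\mathbb R^N\times\mathbb R^5$ with*

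$$
\|y\|_\infty=O(N^6L^5),\qquad \|\vartheta\|_\infty=O(N^5L^4).
$$

*Proof.* By scaling, the polyhedron $\{\xi:Q\xi\ge\mathbf 1\}$ is nonempty. A minimal face has the form $\{\xi:Q'\xi=\mathbf 1\}$, where $Q'$ consists of linearly independent rows of $Q$ (Schrijver, 1986, Theorem 8.4).

Choose a column basis of $Q'$ and set the other coordinates to zero. After reordering rows, the remaining coordinates solve the nonsingular system

$$
\begin{pmatrix}A&C\\A'&C'\end{pmatrix}\begin{pmatrix}y\\ \vartheta\end{pmatrix}=\mathbf 1 ,
$$

where $A$ is square and nonsingular. Some blocks may be empty.

The entries of $A^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$. To see this, let $z$ be its $r$th column. Each row of $A$ other than the $r$th imposes an equation $z_i=0$ or $z_i=\pm z_j$. The vector $\operatorname{sgn}(z)$ satisfies the same equations, and their solution space is one-dimensional. Thus $\operatorname{sgn}(z)=\lambda z$ with $\lambda>0$. Applying row $r$ gives $\lambda\in\{1,2\}$.

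Eliminating $y$ gives

$$
(C'-A'A^{-1}C)\,\vartheta=\mathbf 1-A'A^{-1}\mathbf 1 .
$$

This matrix is nonsingular, has order at most five, and has half-integer entries of size $O(NL)$. Its determinant is therefore at least $2^{-5}$ in absolute value. The right side has entries of size $O(N)$. Cramer's rule gives the bound on $\vartheta$, and $y=A^{-1}(\mathbf 1-C\vartheta)$ gives the bound on $y$. ∎

**Proof of Theorem 1.** Write $\mathcal P(S)=(v,w,\theta)\cdot\eta(S)$, where $\eta(S)=(a,g,s(S))$ and $s(S)\in\mathbb Z^5$ lists the statistics multiplying $\theta$. The entries of $s$ are $O(n^3)$, and changing one status changes them by $O(n)$. For an improving path $S_0,\dots,S_T$, form the rows $\eta(S_t)-\eta(S_{t-1})$. Each has positive inner product with $(v,w,\theta)$.

For part 1, apply Lemma 1 with $N=O(n^2)$ and $L=O(n)$. Summing the resulting inequalities gives

$$
T\le\xi\cdot(\eta(S_T)-\eta(S_0))=O(n^2\cdot n^{17}+n^3\cdot n^{14})=O(n^{19}).
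$$

For part 2, each step changes at most one link and at most one behavior. For every link, pair its first change with its second, its third with its fourth, and so on. Replace each pair of rows by their sum. Discard the unpaired link changes, of which there are at most $\binom n2$, and keep the rows that change no link.

At least $(T-\binom n2)/2$ rows remain, and they vanish in the link columns. Lemma 1 applies with $N=n$ and $L=O(n)$. The sum of these rows is $\eta(S_T)-\eta(S_0)$ minus the discarded rows. Its behavior part has $\ell_1$-norm $O(n^2)$, and its last five entries are $O(n^3)$. The number of rows is therefore $O(n^2\cdot n^{11}+n^3\cdot n^9)=O(n^{13})$.

For part 3, outside equilibrium at least one of the $n(n-1)$ meetings yields an improvement. Each improvement thus takes at most $n(n-1)$ expected periods. ∎

### A.2 Seating problems

A *seating problem* divides the players into *guests* and *hosts*, and has the following data.

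- Each host $h$ has a type $\sigma_h\in\{0,1\}$.
- Each guest has a nonnegative integer *bonus* for each behavior.
- Each *optional link* $e$ joins a host to a guest or to another host, and has a positive integer value $c_e$.
- Each *pledge* has the form "guest $p$ plays $\sigma$ only if guest $p'$ plays $\sigma$". Its *owner* $p$ appears in no other pledge.

The graph of optional links and pledged pairs is required to have no triangles.

A *configuration* specifies the guests' behaviors and a set $M$ of optional links. It is *legal* if $M$ is a matching, every matched guest plays her host's type, and all pledges are kept. Its value $V$ is the sum of the guests' bonuses and the values of the links in $M$. A guest's *score* is her bonus plus the value of her link in $M$, if she has one.

A *step* leads from a legal configuration to a legal configuration of higher value, by changing one player's optional links and, if she is a guest, possibly her behavior. It deletes at most one link and adds at most one. A legal configuration with no step is *stable*. Stability has two consequences.

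**(G)** No guest can raise her score by choosing a behavior that keeps all pledges, together with either no link or an optional link to an unmatched host of that type.

**(H)** Let $ih$ be an optional link to a host $h$. If $i$ is unmatched, and is either a host or a guest playing $\sigma_h$, then $h$ holds a link of value at least $c_{ih}$.

Identify a configuration with the state in which hosts play their types and the network consists of $M$ and the pledged pairs.

**Lemma 2.** *Under Assumption 1, given a seating problem, one can compute $v,w$ in polynomial time so that:*

1. *every NE3S network is a stable configuration;*
2. *every improving unilateral move from a legal configuration is a step.*

*Proof.* Let $K=1+10n(\phi_S+\phi_N+\psi+|q|)$. Set $v_h=K$ for hosts of type 1 and $v_h=-K$ for hosts of type 0. Set $w_{ij}=K$ for pledged pairs, and $w_{ij}=-K$ for pairs that are neither pledged nor optional. If a state is not a configuration, correcting any one of its wrong statuses raises $\mathcal P$ by at least 1.

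Now restrict $\mathcal P$ to configurations. The clustering term vanishes. If $i$ belongs to $\delta_i$ pledged pairs and $\mu_i$ links of $M$, then

$$
\tbinom{d_i+1}{2}=\tbinom{\delta_i+1}{2}+(\delta_i+1)\mu_i+\tbinom{\mu_i}{2}.
$$

Write $\phi_{(1)}=\phi_S$ and $\phi_{(0)}=\phi_N$. The peer term of a guest–host link $ph$ is $\phi_{(\sigma_h)}$ if $a_p=\sigma_h$, and zero otherwise. The peer term of a host–host link is a constant. The peer term of a pledged pair is an affine function of the two behaviors, minus $\phi_S+\phi_N$ if the pledge is broken. Define

$$
\Pi=\psi\sum_i\tbinom{\mu_i}{2}+\sum_{\substack{ph\in M,\ p\text{ a guest}\\ a_p\ne\sigma_h}}\phi_{(\sigma_h)}+(\phi_S+\phi_N)\,\#\{\text{broken pledges}\}.
$$

Then $\mathcal P+\Pi$ is affine in the guests' behaviors and the optional links. Each coefficient is a still unspecified $v_p$ or $w_e$ plus a known number. Choose these payoffs so that, for a constant $P_0$,

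$$
\mathcal P=P_0-\Pi+\varepsilon V,\qquad \varepsilon=\frac{\min\{1,\psi,\phi_S,\phi_N\}}{1+\bar V},
$$

where $\bar V$ is the sum of all bonuses and link values.

A configuration is legal exactly when $\Pi=0$. Legal configurations have $P_0\le\mathcal P<P_0+1$, and illegal ones have $\mathcal P<P_0$. Every other state also has $\mathcal P<P_0$, since correcting it to a configuration gains at least 1. This proves part 2.

A NE3S network is a configuration, since otherwise one correction is profitable. If a link in $M$ shares an endpoint with another, or joins a guest to a host of the wrong type, deleting it lowers $\Pi$ by at least $\min\{\psi,\phi_S,\phi_N\}$. If a pledge is broken, its owner can switch behavior and drop her optional link, which lowers $\Pi$ by $\phi_S+\phi_N$ once no link is faulty. Either move raises $\mathcal P$. So the configuration is legal. It is stable because every step is an improving 3-move. ∎

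### A.3 Clause machines

A *clause machine* has Boolean variables $x=(x_u)$ and an ordered list of nonempty clauses $C_1,\dots,C_T$. Each clause is a disjunction of literals on distinct variables, either all positive or all negative. The machine also has Boolean circuits $E_1,\dots,E_T$ and $\tau$.

On an assignment $x$, it processes the clauses in order. Clause $C_t$ is *active* if $E_t(r_1,\dots,r_{t-1})=1$. Its *alarm* $r_t$ equals 1 exactly when it is active and false at $x$. At the end, the machine computes a *target* assignment $\tau=\tau(r_1,\dots,r_T)$.

A literal is *safe* if it is true at both $x$ and $\tau$. A variable is *blocked* if its literal that is true at $x$ belongs to an active clause with no safe literal. The assignment $x$ is a *rest point* if every variable with $x_u\ne\tau_u$ is blocked.

**Lemma 3.** *Take a clause machine and a possibly empty set $\Phi$ of its always active clauses. One can build in polynomial time a seating problem, with a guest for each variable, such that:*

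1. *in every stable configuration, the behaviors $x$ of these guests form a rest point;*
2. *for every $x^0$ satisfying $\Phi$, there is a legal configuration with $x=x^0$ from which every sequence of steps keeps $\Phi$ satisfied.*

*Proof.* The construction has four components.

**Wires.** A *wire* is an optional link between two hosts, its *tail* and its *head*. It carries 1 if it belongs to $M$, and 0 otherwise. Each wire will be strictly the most valuable link at its head. By (H), in a stable configuration it carries 1 exactly when its tail holds no other link. A *constant wire* has a tail with no other optional link.

**Gates.** A gate has a unit $U$ and one or more *input hosts*, all of one type $\sigma$. It has two guests $p,p'$, who are *off* when playing $\sigma$ and *on* otherwise. Guest $p$ pledges to be on only if $p'$ is on. There are also hosts $h_1,h_2,h_3$ of type $\sigma$ and $o,o'$ of type $1-\sigma$.

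The bonuses for being off are zero. The bonuses for being on are $8U$ for $p$ and $U$ for $p'$. The optional links are:

| Link | $p$ to each input host | $ph_1$ | $h_1h_2$ | $h_2h_3$ | $p'h_3$ | $po$ | $p'o'$ |
|---|---|---|---|---|---|---|---|
| Value | $11U$ | $7U$ | $6U$ | $5U$ | $4U$ | $2U$ | $2U$ |

Each of $o,o'$ is the tail of an output wire of value $U$. An unused output ends at a fresh host.

*Claim. In a stable configuration, both outputs carry 0 if every input host is matched to a player other than $p$. Otherwise both carry 1.*

If $ph_1\notin M$, then (H) forces $h_1h_2\in M$, so $h_2h_3\notin M$. If $ph_1\in M$, then $h_1h_2\notin M$, and (H) forces $h_2h_3\in M$.

Suppose some input host is not matched to another player. By (G), $p$ is off and holds an input host, since her other scores are at most $10U$. Then $h_3$ is available to $p'$. She is off and holds it, since her other scores are at most $3U$. Neither guest holds $o$ or $o'$, so both outputs carry 1.

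Suppose all input hosts are matched to others. If $p$ were off, (H) would force $ph_1\in M$. Then $h_3$ would be taken, and $p'$ would be on by (G). But $p$ could then turn on and raise her score from $7U$ to $8U$. Hence $p$ is on, and so is $p'$ by the pledge. By (H) they hold $o$ and $o'$, so both outputs carry 0. This proves the claim.

If each input host is the head of a wire and has no further link except to $p$, the gate computes two copies of the NAND of its inputs. Two one-input gates in series copy a signal. Gates and constant wires therefore implement any Boolean circuit with polynomial overhead. Wires may join hosts of different types, so each gate's $\sigma$ can be chosen freely.

**Variables.** The guest for variable $u$ has bonus $x_u$ for behavior $x_u$. She has a link of value 2 to a private host of type 0. That host is the head of her *control wire*.

**Clauses.** Let $C_t$ have $\nu$ literals. Put $\sigma=0$ if they are positive and $\sigma=1$ if they are negative. Create $\nu+1$ hosts of type $\sigma$, called *chairs*. They are the input hosts of a gate, the *sensor*, with unit $U$ and first guest $p$. One chair is the head of an *activation wire*.

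For each literal create a guest, its *witness*, who is off when playing $\sigma$ and on otherwise. She pledges to be on only if the guest of her variable plays $1-\sigma$, that is, only if her literal is true. Her bonus is 0 when off and $12U-1$ when on. She has a link of value $12U$ to every chair, and a link of value 2 to a private host of type $1-\sigma$. That host is the head of her control wire. Call her *invited* if this wire carries 0.

**Assembly.** Let $e_t$ be the bit on the activation wire of $C_t$, and let $r_t$ now denote the negation of the sensor's output. Connect the components by NAND gates so that, in a stable configuration:

- $e_t=E_t(r_1,\dots,r_{t-1})$, with a constant wire used for each clause in $\Phi$;
- the control wire of variable $u$ carries $\tau_u(r)$;
- a witness of $C_t$ is invited exactly when $r_t=1$ or her literal is true at $\tau(r)$.

The gates, including the sensors, form an acyclic circuit. Number them $1,\dots,G$ in topological order. Give gate $j$ the unit $13^{G+1-j}$, and give constant wires the value $13^{G+1}$. Every wire is then strictly the most valuable link at its head, and all numbers have polynomial length.

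Every owner appears in one pledge only. The pledged pairs form stars, and the host–host links form disjoint paths. Pledged guests have no common host, and linked hosts have no common guest. So there are no triangles, and this is a seating problem.

**Part 1.** In a stable configuration, every clause has three properties.

(i) *$r_t=1$ exactly when $e_t=1$ and all witnesses are off.* If an off witness were unmatched, (H) would require links of value at least $12U$ at all $\nu+1$ chairs. Only the activation wire and the $\nu-1$ other witnesses can supply such links. So every off witness holds a chair, and the claim gives (i).

(ii) *An invited witness whose literal is true is on.* She can score $12U+1$ with her private host, and at most $12U$ when off.

(iii) *If an uninvited witness is on, then $e_t=1$ and all other witnesses are off.* Her score is $12U-1$, so by (G) no chair is vacant. Filling all $\nu+1$ chairs takes the wire, the guest $p$ and all $\nu-1$ other witnesses.

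If $e_t=1$ and $C_t$ is false, the pledges keep all witnesses off, so $r_t=1$. Conversely, if $r_t=1$, then $e_t=1$ and all witnesses are off and invited, so $C_t$ is false by (ii). By induction on $t$, the bits $e_t$ and $r_t$ are the machine's activations and alarms at $x$.

Suppose $x_u\ne\tau_u$. Switching would raise guest $u$'s score, from 1 to 2 if $\tau_u=0$ and from 0 to 1 if $\tau_u=1$. By (G), a pledge prevents this. So a witness of her true literal, in some clause $C_t$, is on.

Then $r_t=0$ and this literal is false at $\tau$, so the witness is uninvited. By (iii), $C_t$ is active and its other witnesses are off. By (ii), none of their literals is safe. Thus $u$ is blocked.

**Part 2.** For a clause in $\Phi$, consider the following property:

> The activation wire is in $M$, and the sensor's guest $p$ and every off witness hold chairs.

This leaves room for at most $\nu-1$ off witnesses. So some witness is on, and the clause is true.

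To start, set $x=x^0$. In each clause of $\Phi$, turn on one witness whose literal is true. Turn off all other witnesses and all gate guests. Let $M$ consist only of the links needed for the property. This configuration is legal.

Steps preserve the property. A chair has no step, since every player it could legally link to is matched. The wire's tail has no alternative link, and $p$ already has her highest score. An off witness can improve only by turning on. An on witness has positive score, so she turns off only by taking a chair. No other player controls these links or behaviors. ∎

### A.4 Hardness

**Proof of Theorem 2.** For fixed $k$, a state has $O(n^k)$ neighbors under $k$-moves, so the problem is in PLS. By Lemmas 2 and 3, it suffices to show that finding a rest point of a clause machine is PLS-hard.

Read strings in $\{0,1\}^m$ as integers, with the first bit most significant. Let $F:\{0,1\}^m\to\{0,1\}^m$ be a circuit with $F(0)>0$, and call $y$ *live* if $F(y)>y$. Finding a live $y$ for which $F(y)$ is not live is PLS-complete. This is the problem ITER (Buresh-Oppenheim and Morioka, 2004; see also Fearnley, Goldberg, Hollender and Savani, 2023).

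Using one variable per gate, construct a CNF formula $\Gamma$ in variables $z_1,\dots,z_{m'}$ such that $(z_1,\dots,z_m)$ extends to a satisfying assignment exactly when it is live. Such an extension is computable in polynomial time.

The machine has $m$ *registers*. Register $j$ has a flag $f^j$ and two *rails* $z^j_{i,0},z^j_{i,1}$ for each $i\le m'$. Rail $z^j_{i,b}$ asserts that $z_i=b$. The *code* of an assignment $\zeta$ sets $z^j_{i,\zeta_i}=1$ and the other rails to 0. The clauses come in three phases.

**Phase 1.** For $j=1,\dots,m$ in turn, define a bit $\beta_j$ using these clauses:

- (a) $\neg z^j_{i,0}\vee\neg z^j_{i,1}$ for each $i$, always active;
- (b) $f^j\vee C$ for each clause $C$ of $\Gamma$, with every literal of $C$ replaced by the rail asserting it, always active;
- (c) $f^j\vee z^j_{i,b}$ for $i\le j$ and $b\in\{0,1\}$, active when $b$ is the $i$th bit of $\beta_1\cdots\beta_{j-1}1$;
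- (d) $\neg f^j$, active when no clause in (a)–(c) for this register raises an alarm.

Set $\beta_j=1$ exactly when (d) is active and raises no alarm. In that case $f^j=0$, and by (a) and (b) the assignment $z_i=z^j_{i,1}$ satisfies $\Gamma$. So $y^j=(z^j_{1,1},\dots,z^j_{m,1})$ is live. By (a) and (c), it begins with $\beta_1\cdots\beta_j$.

**Phase 2.** Include the unit clauses $z^j_{i,1}$ for $i,j\le m$. Activate those of the last register $j^*$ with $\beta_{j^*}=1$. Their alarms reveal $y=y^{j^*}$. If $\beta=0$, activate none and put $y=0$. In both cases $y$ is live and $y\ge\beta$.

If $F(y)$ is not live, activate no further clause and use the zero target. Otherwise let $\zeta$ be a satisfying extension of $F(y)$, and let $j$ be the first position at which $F(y)$ and $\beta$ differ. Since $F(y)>\beta$, we have $\beta_j=0$, and $\zeta$ begins with $\beta_1\cdots\beta_{j-1}1$.

**Phase 3.** Include both unit clauses for every rail. Activate those saying that register $j$ holds the code of $\zeta$. The target for its rails is this code. The target for $f^j$ is 0 if Phase 3 raises no alarm, and 1 otherwise. All other targets are 0.

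Every activation and target is computable from earlier alarms in polynomial time, so the required circuits can be built in polynomial time.

Suppose $F(y)$ is live. Since $\beta_j=0$, no Phase 2 clause on register $j$ is active. In each of the following cases, some variable differs from its target and is not blocked.

*Case 1: the rails hold the code of $\zeta$.* Every active clause in (a)–(c) has a safe rail literal. So (d) is active, and $\beta_j=0$ gives $f^j=1$. The flag has target 0, and its positive literal occurs only in (b) and (c). It is not blocked.

*Case 2: the rails differ from the code, and $f^j=0$.* The flag has target 1. Its negative literal occurs only in (d). That clause is true, so $\beta_j=0$ implies that it is inactive. The flag is not blocked.

*Case 3: the rails differ from the code, and $f^j=1$.* The literal $f^j$ is safe. If some rail is 1 with target 0, the active clauses containing its positive literal are of types (b) and (c), so it is not blocked. Otherwise some rail is 0 with target 1, and its partner rail is 0 with target 0. The only active clause containing its negative literal is (a), where the partner's literal is safe. It is not blocked.

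Hence $F(y)$ is not live at any rest point. The string $y$, which is computed from the rest point in polynomial time, solves ITER. ∎

### A.5 Slow convergence

**Proof of Theorem 3.** Take $m$ *rings*, where ring $j$ consists of variables $z_{j,0},z_{j,1}$. The ring is *at $b$* if $z_{j,b}=1$ and $z_{j,1-b}=0$. It is *loose* if both are 0. Let $\kappa^j=0^{j-2}1$ for $j\ge2$, and let $\kappa^1$ be empty. Let $\Phi$ consist of the always active clauses

$$
\neg z_{j,0}\vee\neg z_{j,1}\quad(j\le m),\qquad z_{j,0}\vee z_{j,1}\vee z_{i,\kappa^j_i}\quad(i<j\le m).
$$

Under $\Phi$, ring $j$ can be loose only when the lower rings are at $\kappa^j$.

Let $D_m$ be the least number of single-variable changes needed to go between the positions $0^m$ and $0^{m-1}1$ while satisfying $\Phi$. Ring $m$ must be loose at some time. So the lower rings must go from $0^{m-1}$ to $0^{m-2}1$ and back. Thus $D_m\ge2D_{m-1}$ and $D_1=2$, which gives $D_m\ge2^m$.

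Complete the machine with the four unit clauses of each ring, in the order $j=m,\dots,1$. The machine keeps a goal string $\gamma$, initially $0^{m-1}1$. At ring $j$ it activates $z_{j,\gamma_j}$ and $\neg z_{j,1-\gamma_j}$. If either raises an alarm, it calls the ring *misplaced* and overwrites $\gamma_1\cdots\gamma_{j-1}$ with $\kappa^j$.

These alarms determine $x$. If no ring is misplaced, the target is $x$. Otherwise let $j$ be the lowest misplaced ring. The target differs from $x$ in one variable: it sets $z_{j,1-\gamma_j}$ to 0 if that variable is 1, and otherwise sets $z_{j,\gamma_j}$ to 1.

Suppose $x$ satisfies $\Phi$ and has a misplaced ring. The rings below $j$ are at $\kappa^j$. No ring $l>j$ is loose, because it would then be misplaced with all lower rings at $\kappa^l$, and none of those would be misplaced. Therefore the target also satisfies $\Phi$.

Each clause of $\Phi$ containing the true literal of the changed variable thus has another true literal, which is safe. The active unit clause on that variable is false at $x$, so it does not contain the true literal. The variable is not blocked. Hence the only rest point satisfying $\Phi$ is the position $0^{m-1}1$.

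Apply Lemmas 2 and 3, with $x^0$ the position $0^m$. Every improving path of unilateral moves from the resulting state keeps $\Phi$ satisfied and changes at most one variable at a time. If it ends at a NE3S network, it ends at a rest point, so it has at least $2^m$ steps. The number of players is polynomial in $m$. ∎

### A.6 The propositions

**Proof of Proposition 1.** A quadratic function of binary variables with nonnegative interaction coefficients can be maximized by a minimum cut (Picard and Ratliff, 1975). For a fixed network, the coefficient of $a_ia_j$ is $\phi+(\phi_S+\phi_N)g_{ij}\ge0$. This proves part 1.

For part 2, let $\tilde w_{ij}$ be $w_{ij}$ plus the peer term. Give each player $i$ slots numbered $1,\dots,n-1$. For each pair $e=ij$, create vertices $e_i,e_j$ joined by an edge of weight zero. Join $e_i$ to slot $l$ of player $i$ with weight $\tilde w_{ij}/2-\psi l$, and likewise for $e_j$.

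A matching that covers all pair vertices selects a network, namely the pairs whose vertices are matched to slots. The cheapest slots for player $i$ cost $\psi\binom{d_i+1}{2}$. A maximum-weight such matching therefore maximizes $\mathcal P$, and it can be found in polynomial time (Edmonds, 1965).

For part 3, if $\phi_S=\phi_N=0$ the two problems separate. If $\psi=0$, optimize each link given the behaviors. The result is quadratic in $a$, and the coefficient of $a_ia_j$ is

$$
\phi+(w_{ij}+\phi_S)^++(w_{ij}+\phi_N)^+-2w_{ij}^+\ge0 .
$$

A minimum cut again applies. ∎

**Proof of Proposition 2.** Over all $k$-moves, the change in $\eta$ takes $O(n^{k+5})$ values. Each corresponding gain contains an individual payoff with coefficient $\pm1$, so it has density at most $\rho$. The range of $\mathcal P$ is at most a deterministic $R=O(Bn^3)$.

A path with at least $t$ steps has a gain in $(0,R/t]$. By a union bound, such a path exists with probability $O(\rho Bn^{k+8}/t)$. Summing over $t\le2^{n(n+1)/2}$ gives the result. ∎

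## References

Badev, A. (2021). Nash equilibria on (un)stable networks. *Econometrica* 89, 1179–1206. arXiv:1901.00373.

Badev, A. (2026). Team stability: theory and evidence. arXiv:2611.19476.

Buresh-Oppenheim, J., and T. Morioka (2004). Relativized NP search problems and propositional proof systems. *IEEE Conference on Computational Complexity*.

Buss, S., and J. Krajíček (1994). An application of Boolean complexity to separation problems in bounded arithmetic. *Proceedings of the London Mathematical Society* 69.

Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B.

Fabrikant, A., C. Papadimitriou, and K. Talwar (2004). The complexity of pure Nash equilibria. *STOC*.

Fearnley, J., P. Goldberg, A. Hollender, and R. Savani (2023). The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM* 70.

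Frank, A., and É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.

Ganian, R., H. P. Hoang, C. Komusiewicz, and N. Morawietz (2026). A parameterized-complexity framework for finding local optima. *ITCS*. arXiv:2601.00560.

Giannakopoulos, Y., A. Grosz, and T. Melissourgos (2022). On the smoothed complexity of combinatorial local search. arXiv:2211.07547.

Gopalan, P., P. Kolaitis, E. Maneva, and C. Papadimitriou (2009). The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM Journal on Computing* 38.

Hochbaum, D., N. Megiddo, J. Naor, and A. Tamir (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming* 62.

Jackson, M., and A. Wolinsky (1996). A strategic model of social and economic networks. *Journal of Economic Theory* 71.

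Johnson, D., C. Papadimitriou, and M. Yannakakis (1988). How easy is local search? *Journal of Computer and System Sciences* 37, 79–100.

Komusiewicz, C., and N. Morawietz (2022). Finding 3-swap-optimal independent sets and dominating sets is hard. *MFCS*.

Krentel, M. (1990). On finding and verifying locally optimal solutions. *SIAM Journal on Computing* 19.

Picard, J.-C., and H. D. Ratliff (1975). Minimum cuts and related problems. *Networks* 5.

Schäffer, A., and M. Yannakakis (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing* 20.

Scheder, D., and J. Tantow (2025). Lexicographic PLS-complete problems: Max-$k$-SAT, Abelian permutation orbit minimization, and approximate pure Nash equilibria. arXiv:2510.15712.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
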